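# THE COST OF A POINT MUTATION: TIGHT BOUNDS FOR UPDATING MAP CONFIGURATIONS OF POSITIVE HIDDEN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Computational mutagenesis decodes a sequence repeatedly under one hidden Markov model (HMM) while its letters change one at a time. Acar, Ihler, Mettu and Sümer showed that a mutation altering $m$ of the $n$ maximum *a posteriori* (MAP) states can be handled in expected $O(\log n+m\log(n/m))$ time. We determine how far this can be improved for a fixed HMM with positive rational probabilities. For a family of three-state models over the DNA alphabet, every exact algorithm needs $\Omega(\log n)$ amortized cell probes per mutation, even with zero-error randomization and even on inputs where the MAP configuration never changes. In contrast, every two-state model admits $O(\log n/\log\log n+m)$ time. If the probability ratios of the model are powers of one number, the time falls to $O(\log\log n+m)$ for up to three states, and to $O(\log n/\log\log n+m)$ for more. For deterministic worst-case time, each bound is tight for some model in its class. The lower bounds are unconditional, for words of $\Theta(\log n)$ bits.

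***Index Terms*—** MAP configuration, model updates, cell-probe lower bounds, Diophantine approximation, CpG region segmentation

## 1. INTRODUCTION

A point mutation in a DNA sequence usually has little effect on its most likely annotation, so one hopes to repair the annotation instead of recomputing it. Building on adaptive computation of marginals [2], Acar et al. [1, 3] gave a cluster-tree algorithm that does so, and used it to track CpG islands under mutations. Their algorithm spends logarithmic time even when nothing changes. They compare it with the trivial bound of $\Omega(m)$ for $m$ changed states, which leaves open whether that time is needed.

Other previous work does not settle this question. Forward and backward tables give the effect of one substitution in a fixed reference sequence (see, e.g., [4]), but they become stale as mutations accumulate. The logarithmic lower bound of Pătraşcu and Demaine for partial sums [7] uses updates that carry $\Omega(\log n)$-bit values, whereas a mutation chooses among four letters. Indeed, every fixed finite automaton can be maintained under substitutions in $O(\log n/\log\log n)$ time, and many in $O(\log\log n)$ time [5, 6].

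In this paper we show that the answer for HMMs depends on both the number of states and the arithmetic of the probabilities. Call a model *commensurable* if its probability ratios are integer powers of one number (Sec. 2). Call a mutation *silent* if the sequences before and after it have the same unique MAP configuration.

**Theorem 1.** *Consider fixed HMMs with $d$ states and positive rational probabilities, and words of $\Theta(\log n)$ bits. Define $t(n)$ by the following table.*

| | $d=2$ | $d=3$ | each $d\ge4$ |
|---|---|---|---|
| commensurable models | $\log\log n$ | $\log\log n$ | $\log n/\log\log n$ |
| all models | $\log n/\log\log n$ | $\log n$ | $\log n$ |

*(a) For every model in a class, a deterministic algorithm maintains an exact MAP configuration in worst-case $O(t(n)+m)$ time per mutation, after $O(n\log n)$ preprocessing.*

*(b) Every class contains a four-letter model for which every deterministic algorithm makes $\Omega(t(n))$ cell probes on some silent mutation, however long it spends on preprocessing and on other mutations.*

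The $\Omega(\log n)$ bound also holds for amortized expected time (Theorem 2). So the logarithm in [1] is necessary merely to confirm that nothing has changed. To prove this, we make the *location* of a constant number of mutations add an $\Omega(\log n)$-bit number to a score. A related use of locations appears in a lower bound for decremental forests [8]. The difficulty here is that a positive HMM keeps all differences between forward scores bounded, so the sum must be stored in their low-order digits. In addition, no mutation may disturb the MAP configuration.

Two of the upper bounds also need new arguments: those for general two-state models and for commensurable three-state models. The others follow from known data structures and a short reduction. We prove the lower bounds in Sec. 3 and the upper bounds in Sec. 4. Sec. 5 gives explicit models.

## 2. BACKGROUND

An HMM has states $0,\dots,d-1$, an alphabet $\Sigma$, initial probabilities $\pi_j$, transition probabilities $p_{jk}$ and emission probabilities $e_j(a)$. Throughout, all of these are positive rationals, and constants may depend on them. The model is *commensurable* if all ratios $\pi_j/\pi_k$, $p_{jk}/p_{j'k'}$ and $e_j(a)/e_k(a)$ are integer powers of one number. The *score* of a configuration is the base-2 logarithm of its joint probability with the observed word $o\in\Sigma^n$.

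An update algorithm preprocesses $o$ and outputs a MAP configuration. After each single-letter substitution, it lists changes that make its configuration optimal again. We write $m$ for the Hamming distance from the old configuration to the nearest new optimum. Upper bounds are for the word RAM. Lower bounds are for the cell-probe model, which charges only for memory accesses. Cells and addresses have $\Theta(\log n)$ bits.

We use Dirichlet's theorem: for reals $\lambda_1,\dots,\lambda_k$ and an integer $Q\geq 2$, some integer $1\le q\le Q^k$ puts every $q\lambda_i$ within $1/Q$ of an integer. We also use four published results.

**Fact 1** (Baker [9, Thm. 3.1]). For fixed distinct primes $p_1,\dots,p_r$ there is a constant $C$ such that $|\sum b_i\log p_i|\ge B^{-C}$ for all $B\ge2$ and all integers $|b_i|\le B$, not all zero.

**Fact 2.** With $O(\log N)$-bit cells, the slowest operation of a deterministic data structure needs:

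- $\Omega(\log\log N)$ probes for *colored predecessor*: make any of $N$ positions red, blue or blank, and ask whether the last nonblank position of a prefix is red [10; 6, Thm. 2.4];
- $\Omega(\log N/\log\log N)$ probes for *marked ancestor*: mark and unmark nodes of a suitable fixed $N$-node tree, and ask whether a node has a marked ancestor [11];
- $\Omega(\log N/\log\log N)$ probes for *prefix parity* of $N$ changing bits [12].

**Fact 3** ([5; 6, Thms. 2.5 and 3.2]). Over a fixed finite monoid, substitutions and prefix products on a length-$n$ sequence take $O(\log n/\log\log n)$ time. They take $O(\log\log n)$ time if the monoid is *aperiodic*, meaning that each element $\phi$ satisfies $\phi^{r+1}=\phi^r$ for some $r$. (Prefix products reduce to full products by adding a flag that discards all later factors. This preserves aperiodicity.)

**Fact 4** ([13]). A *dynamic fusion node* supports insert, delete, rank and select on $\log^{O(1)}n$ word-size keys in deterministic constant time.

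## 3. LOWER BOUNDS FOR UPDATING MAP CONFIGURATIONS

Our hard models are *symmetric*: $\pi$ is uniform and $p_{jj}/p_{jk}=2^J$ for all $j\ne k$, so each change of state costs $J$. Define the score vector $s(a)\in\mathbb R^{d-1}$ by $s_j(a)=\log(e_j(a)/e_0(a))$, and extend $s$ additively to words. The emission table is *balanced* if every vector in $\mathbb R^{d-1}$ is a nonnegative combination of the $s(a)$. Its *rank* is the dimension of their span over $\mathbb Q$.

**Theorem 2.** *Fix a balanced three-state emission table of rank at least 3, and a symmetric model with this table and sufficiently large $J$. For all large $n$ and all $L\ge n$, there is a word of length $n$ and a distribution on sequences of at most $L$ silent mutations, starting from that word, on which every zero-error randomized algorithm makes $\Omega(L\log n)$ expected probes.*

Sec. 3.1 develops tools common to all our lower bounds, and Sec. 3.2 proves this theorem.

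### 3.1. Steering and Testing the Dynamic Program

For $v\in\mathbb R^{d-1}$ put $v_0=0$ and $\|v\|=\max_{j,k}(v_j-v_k)$. Let $c=\sum_a\|s(a)\|$. Balance, rank and $c$ do not depend on how the states are numbered.

Measure scores relative to the all-zero configuration. Dynamic programming starts at $f=0$ and processes a letter $a$ by

$$g=f+s(a),\qquad f'_k=\max\bigl(g_k,\ \max_j g_j-J\bigr). \tag{1}$$

Here $g_k$ is the best score of a prefix ending in state $k$. Coordinate $k$ is *lifted* if $f'_k>g_k$. No lift occurs when $\|g\|\le J$.

A word is *quiet* if the all-zero configuration is its unique MAP configuration. This holds if, for all $j\ge1$, we have $g_j<J$ at every position and $g_j<0$ at the last. To see this, consider the last nonzero state of a competing configuration. The least slack in these inequalities is the *margin* of the word. Conversely, a word with $g_j>J$ somewhere is not quiet. A mutation changes every $g_j$ by at most $c$.

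**Lemma 1.** *Let the table be balanced.*

*(a) For each $v$ there is a word $[v]$ of length $O(\|v\|)$, with score within $c$ of $v$, whose prefix scores lie within $c$ of the segment from $0$ to $v$. There are also words of every length whose prefix scores have norm at most $c$.*

*(b) If the rank is at least $d$, then for all large $Q$ there is a word $W$ of length $Q^{O(1)}$ whose score $\eta$ satisfies $Q^{-O(1)}\le\|\eta\|\le c/Q$. For any fixed word $X$ and large $Q$, the letters of $W$ can be rearranged as $X\bar X$. For each of $W$ and $\bar X$, the prefix scores lie within $c$ of the segment from $0$ to the total score.*

*Proof.* Given reals $\lambda_a\ge0$, let $\tau$ grow from 0 to 1, and write $a$ whenever $\tau\lambda_a$ reaches a positive integer. Each prefix has score within $c$ of $\tau\sum\lambda_as(a)$ for the corresponding $\tau$. By balance this gives $[v]$.

Call $\lambda$ a *relation* if $\sum\lambda_as(a)=0$. Expressing $-\sum s(a)$ as a nonnegative combination gives a relation with positive entries. Scheduling a large multiple of it and truncating completes (a).

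For (b), the relations form a real space of dimension $|\Sigma|-d+1$. The rational relations span a subspace $\mathcal R$ of dimension at most $|\Sigma|-d$. We can therefore fix a positive relation $\lambda\notin\mathcal R$. Dirichlet's theorem gives $q\le Q^{|\Sigma|}$ and integers $k_a$ with $|q\lambda_a-k_a|\le1/Q$.

The distance from $q\lambda$ to $\mathcal R$ is at least that from $\lambda$, so $k\notin\mathcal R$ for large $Q$. Hence $\eta=\sum k_as(a)$ is nonzero. Its norm is at most $c/Q$, and at least $Q^{-O(1)}$ by Fact 1. Since $\lambda$ is not rational, $q$ and all $k_a$ tend to infinity with $Q$. Schedule the counts $k_a$ to obtain $W$, and the counts that remain after removing $X$ to obtain $\bar X$. □

**Moves and signals.** We build words from left to right out of gadgets, each with a default form. The *reference run* is the run of (1) on the default word. A *move to $y$* is the word $[y-f]$, where $f$ is the current reference value. It ends within $c$ of $y$, so errors do not accumulate.

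When Lemma 1(b) applies, write $\delta=\|\eta\|$. For $d=2$ we have $|\eta_1|=\delta$. For $d=3$ we number the states so that $|\eta_1-\eta_2|=\delta$ and $|\eta_1|\ge\delta/2$. With $\kappa=c/|\eta_1|$, a *fine move to $y$* is

$$[\,y-f-\kappa\eta\,]\;W^j,$$

where $0\le j\le2\kappa+1$ is chosen to bring the first coordinate within $\delta/2$ of $y_1$. It has length $Q^{O(1)}$. Since $\|\kappa\eta\|\le2c$, it stays within $5c$ of the segment from $f$ to $y$.

The *signal* is the actual value of $f$ minus its reference value. Below, every move starts from and aims at points of norm at most $J-40c$, and receives a signal of norm at most $30c$. By convexity it causes no lift, so it passes the signal on unchanged.

**Sensors.** Choose letters with $s_1(a)>0>s_1(b)$, and integers $h,h'$ with $R:=hs_1(a)\le h'|s_1(b)|$. A *sensor* with target $\theta^*\in[0,8c]$ is a move to $(J-R-\theta^*,J/2,\dots,J/2)$, followed by the *tip* $b^{h'}a^h$. Its *threshold* $\theta$ is defined by the reference run reaching the tip with $f_1=J-R-\theta$. Thus $\theta$ is within $c$ of the target, or within $\delta/2$ if the move is fine.

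For large $J$, a sensor passes the signal on unchanged. To *test* it, we sort the tip into $a^hb^{h'}$ by steps $ba\to bb\to ab$. This takes $O(1)$ mutations.

**Lemma 2.** *Suppose the word has margin greater than $c$, and the signal at a sensor has first coordinate $z$. If $z<\theta$, every mutation of the test is silent. If $z>\theta$, the final word is not quiet.*

*Proof.* Let $z<\theta$. Each intermediate tip has at most $h$ letters $a$, so $g_1\le J-\theta+z<J$ within it. For large $J$, coordinate 1 stays positive there and coordinates $2,\dots,d-1$ stay near $J/2$, so no lift occurs. The letter counts differ from the default by at most one substitution, so each coordinate leaves the tip within $c$ of its previous value. Recursion (1) does not increase maximum coordinate differences, so the margin covers all later positions.

If $z>\theta$, then $g_1>J$ after the prefix $a^h$ of the final tip. □

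**Choice of constants.** In each construction below, an update rewrites at most $\ell$ letters, where $\ell\geq1$ depends only on the emission table. We choose $R\ge(\ell+50)c$ and then take $J$ large. Each word starts with padding from Lemma 1(a) and ends with a move to $(-J/2,\dots,-J/2)$.

Sensors and their adjacent moves keep $g_j\le J-R+36c$, and all other parts keep $g_j\le J/2+O(c)$. Between operations the margin therefore exceeds $\ell c$, so every mutation made during an update is silent. An instance of size $N$ will need $N^{O(1)}$ letters, so we can take $N=n^{\Omega(1)}$ and pad to length $n$.

### 3.2. Three States

#### 3.2.1. Adding a Number with Constantly Many Mutations

Let $N$ be a power of two, and put $Q=4N^2$, $K=2N^2$ and $M=100c$. Then $4N^2\delta\le c$. Let $U=[(0,-2M)]$, $V=[(0,2M)]$ and $X=VU$. A *slot* is either *closed*, $VU\bar X$, or *open*, $UV\bar X$. Both forms have score $\eta$. A *dial* consists of:

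1. a move to $(J/2,\ M-J/2)$;
2. slots numbered $0,\dots,K$, exactly one of them open;
3. a move to $(M-J/2,\ J/2)$, followed by $[(-2M,0)]\,[(2M,0)]$.

The *setting* $v\in\{0,\dots,N^2\}$ opens slot $2v$ if $\eta_1>\eta_2$, and slot $K-2v$ otherwise. The default setting is 0. Changing the setting rewrites at most $\ell=2|X|$ letters.

The open slot selects the place where a competing path switches from state 1 to state 2. That path earns $\eta_1$ per slot before the switch and $\eta_2$ per slot after it.

**Lemma 3.** *A dial with setting $v$ turns the signal $(z,z)$ into $(z',z')$, where $z'=z+2v\delta$, provided $0\le z\le z'\le c$.*

*Proof.* Suppose a word $Y$ is read while coordinate 1 remains the largest and lies in $(0,J)$. Only coordinate 2 can be lifted, and unrolling (1) gives

$$f_1'=f_1+s_1(Y),\qquad f_2'=\max\bigl(f_2,\ f_1+D(Y)-J\bigr)+s_2(Y), \tag{2}$$

where $D(Y)$ is the maximum of $s_1-s_2$ over prefixes of $Y$. This applies throughout the slots, where $f$ stays within $O(c)$ of $(J/2,-J/2)$.

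By Lemma 1, a closed slot has $D\le3c$ and an open slot has $D\ge2M-c$. At the start of each slot, up to and including the open one, the gap $f_1-f_2$ is within $2c$ of $J-M$. At the start of each later slot it is at most $J-M+2c$, because lifts only reduce it. So the maximum in (2) takes its first argument in closed slots and its second in the open slot.

If the slots are entered at $y$ and slot $k$ is open, they are therefore left with

$$f_1=y_1+(K+1)\eta_1,\qquad f_2=y_1+D(UV\bar X)-J+k\eta_1+(K+1-k)\eta_2 .$$

Subtracting the reference run gives the signal $(z,z')$, which the next move preserves.

For the last word of the dial, apply (2) with the coordinates exchanged. The gap on entry is at least $J-M-2c$, and $D\ge2M-c$, so the second argument wins. Both outgoing coordinates equal the incoming $f_2$ plus constants, which gives the signal $(z',z')$. The outgoing gap is at most $J-2M+3c$, as the next move requires. □

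#### 3.2.2. Checking Prefix Sums

*Proof of Theorem 2.* We represent an array $A_0,\dots,A_{N-1}$ with entries in $\{0,\dots,N-1\}$. The word begins with a control dial. Then, for each $i$, it has a dial set to $A_i$ and a sensor with a fine move and target $(2N^2+1)\delta$. We also store the settings in memory, at a cost of $O(1)$ probes per operation.

The operation $\mathrm{set}(i,v)$ sets the dial for $A_i$ to $v$. For $0\le\sigma\le N^2$, the operation $\mathrm{check}(i,\sigma)$ sets the control dial to $N^2-\sigma$ and tests sensor $i$. It rejects if the algorithm reports a change. Otherwise it reverses the test and accepts. By Lemma 3, the signal at this sensor is

$$2\delta\,\Bigl(N^2-\sigma+\sum_{j\le i}A_j\Bigr).$$

By Lemma 2, the check accepts exactly when $\sum_{j\le i}A_j\le\sigma$. Each operation uses $O(1)$ mutations, and all of them are silent as long as the checks accept.

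It remains to bound the cost of accepted checks. We adapt the information-transfer and separator argument of [7] to this one-sided test. A *pass* has $N$ rounds. In round $r$, let $i$ be the bit reversal of $r$, set $A_i$ to an independent uniform value, and check $i$ against its true prefix sum. Fix the algorithm's random bits, and let $T$ count the probes in a pass.

Build a complete binary tree on the rounds. Consider a node whose children are the intervals $I_0$ and $I_1$, of $k$ rounds each. Let $P_0$ and $P_1$ be the sets of cells probed in them. Condition on all random values outside $I_0$. The array positions of $I_0$ and $I_1$ alternate, starting with $I_0$. Hence the $k$ true sums in $I_1$ determine the $k$ values chosen in $I_0$, which have entropy $k\log N$.

We encode those values in two parts. First, send the addresses of $P_0\cap P_1$ and their contents at the end of $I_0$. Second, take a shared sequence of independent uniformly random sets of addresses, and send the index of the first set $S$ that contains $P_0\setminus P_1$ and avoids $P_1\setminus P_0$. This index has mean at most $2^{|P_0|+|P_1|}$, so it takes $O(|P_0|+|P_1|+1)$ expected bits.

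The decoder knows the memory before $I_0$. It simulates $I_1$ for every choice of the $k$ bounds $\sigma$. On first probing a cell, it uses the transmitted contents if there are any. Otherwise it abandons the simulation if the cell is in $S$, and uses the contents from before $I_0$ if it is not.

Every completed simulation is faithful, and the simulation with the true sums is never abandoned. The true sums are therefore the coordinatewise least vector for which the simulation completes and all checks accept. So decoding succeeds, and

$$k\log N=O\bigl(\mathbb E|P_0\cap P_1|\log N+\mathbb E|P_0|+\mathbb E|P_1|+1\bigr).$$

Now sum over all nodes. The left side totals $\tfrac12N\log^2N$. A cell in $P_0\cap P_1$ has two consecutive probes whose lowest common ancestor is this node, so $\sum|P_0\cap P_1|\le T$. Also $\sum(|P_0|+|P_1|)\le T\log N$. It follows that $\mathbb E\,T=\Omega(N\log N)$.

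The argument applies to each of any number of consecutive passes. A pass has $O(N)$ mutations and $\log N=\Omega(\log n)$, so $\Theta(L/N)$ passes prove the theorem. □

### 3.3. Two States and Four States

Suppose a deterministic algorithm handles every silent mutation within $t$ probes. We can then compare a signal $z\neq\theta$ with a threshold $\theta$ in $O(t+1)$ probes. Run the test, and stop if a mutation reports a change or exceeds $t$ probes. By Lemma 2 this happens exactly when $z>\theta$. Then restore all overwritten cells. It therefore suffices to express each problem in Fact 2 through signals.

**Theorem 3.** *Fix a two-state emission table with distinct rows, and a symmetric model with this table and sufficiently large $J$. Every deterministic algorithm makes $\Omega(\log\log n)$ probes on some silent mutation. If the rank is at least 2, the bound is $\Omega(\log n/\log\log n)$.*

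*Proof.* Both rows sum to 1, so there are letters with $s(a)>0>s(b)$, and the table is balanced. We use two gadgets, both off by default.

For a *floor*, take the least $i$ with $R':=i|s(b)|\ge100c$, and the least $i'$ with $i's(a)\ge R'$. A floor with target $\theta^*\in[0,8c]$ is a move to $R'-J-\theta^*$, followed by $a^{i'}b^i$ (off) or $b^ia^{i'}$ (on). Define $\theta$ by the reference run ending the move at $R'-J-\theta$. When off, the floor causes no lift. When on, it reaches $\max(-J-\theta+z,\,-J)$ after $b^i$. It thus turns the signal $z$ into $\max(z,\theta)$.

A *shift* is a move to 0, followed by $a^r$ (off) or $b^r$ (on). We choose $r$ so that turning it on lowers the signal by an amount between $20c$ and $21c$.

For colored predecessor, give each position a shift, floors with targets $0$ and $8c$, and a sensor with target $4c$. A blue position turns on its shift and its first floor. A red position turns on its shift and its second floor. The incoming signal lies in $[-c,9c]$, so an active shift takes it below both floors. Hence the signal at a sensor is within $c$ of $8c$ if the last nonblank position is red, and within $c$ of $0$ otherwise.

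For marked ancestor, use fine moves with $Q=5N$. Number the nodes $1,\dots,N$ in preorder, and let $r_v$ be the last node in the subtree of $v$. For each $v$ in order, place a floor with target $4r_v\delta$, which is on when $v$ is marked, and then a sensor with target $(4v-2)\delta$. All targets are met within $\delta/2$. So the signal at sensor $v$ exceeds its threshold if some marked $u\le v$ has $r_u\ge v$, and is below it otherwise. Such a $u$ is exactly a marked ancestor of $v$. □

**Theorem 4.** *Let $d=4$ and $\Sigma=\{0,1,2,3\}$, with $e_j(j)=2/5$ and all other emission probabilities $1/5$. In the symmetric model with $J$ a sufficiently large multiple of 4, every deterministic algorithm makes $\Omega(\log n/\log\log n)$ probes on some silent mutation.*

*Proof.* For $k\ge1$, the score of the letter $k$ is the $k$th unit vector. The word $\bar k$ formed by the other three letters has the opposite score. We can therefore steer exactly, one coordinate at a time. We start and end every gadget at $(J/2,J/2,J/2)$. Signals will lie in $\{0,2\}^3$, and sensors will have threshold exactly 1.

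For $\{i,j,k\}=\{1,2,3\}$, the *copy $j\to k$* is

$$\bar i^{\,J/4}\;\bar k^{\,J-2}\;Z\;k^{J-2}\;i^{J/4},\qquad Z=(k\bar k)^5\ \text{(off)}\quad\text{or}\quad Z=\bar k^{\,6}k^2\ \text{(on)}.$$

Both forms of $Z$ have 20 letters. Only coordinate $k$ can be lifted, and only by coordinate $j$. Just before $Z$, the gap $f_j-f_k$ is $J-2+z_j-z_k\in[J-4,J]$. The off form causes no lift. The on form drives the gap to its cap $J$ and then back to $J-2$, with no net change in $f_i$ or $f_j$. It thus performs $z_k\leftarrow z_j$.

Start with the signal $(2,0,0)$, created by two extra letters 1 that the reference run skips. For each of $N$ bits, place the copies $1\to3$, $2\to1$ and $3\to2$, and then a sensor. Turn the three copies on when the bit is 1. They then exchange $z_1$ and $z_2$, so the sensors answer prefix parity queries. □

## 4. MATCHING ALGORITHMS

We now prove Theorem 1(a). We first reduce updates to message queries, and then treat the two cases that need more than known data structures.

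### 4.1. From Messages to MAP Updates

We may assume that all scores are $O(\log n)$-bit integers. The score difference of two configurations is a combination of logarithms of fixed primes, with integer coefficients of size $O(n)$. Replace each $\log p$ by an integer within 1 of $n^{C+2}\log p$. By Fact 1, this preserves all comparisons and ties for large $n$. In a commensurable model, we instead subtract constants and rescale, which makes all local scores integers of size $O(1)$.

Let $F_i(j)$ and $G_i(j)$ be the best scores of the parts before and after position $i$, given state $j$ at $i$. These *messages* include the adjacent transitions but not the emission at $i$.

**Lemma 4.** *Let $x$ be a MAP configuration, and let $o_i$ be mutated. Given $F_i$ and $G_i$ up to additive constants, we can find a new MAP configuration in $O(m+1)$ time, with all changes inside an interval of length $O(m+1)$ around $i$.*

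*Proof.* The messages do not depend on $o_i$, and $x$ remains best among configurations with state $x_i$ at $i$. So the messages give the amount $\Delta$ by which $x$ now falls short of the optimum. If $\Delta>0$, then for $r=1,2,4,\dots$ we optimize the positions within distance $r$ of $i$, keeping the others fixed. We stop when the gain is $\Delta$.

Let $y$ be a nearest new optimum, and suppose a maximal interval of disagreement between $x$ and $y$ misses $i$. Exchanging them on this interval preserves the sum of their scores, and it cannot improve $x$. It therefore turns $y$ into a nearer optimum, a contradiction. So the disagreement is a single interval containing $i$, and the search stops with $r<2m$. □

The $G_i$ are forward messages of the reversed chain, so we describe only how to maintain the $F_i$. A balanced tree of max-plus matrix products, as in [1], gives $O(\log n+m)$ time for every model. In a commensurable model, positivity confines $F_i-F_i(0)$ to a finite set, on which the letters act as maps. Fact 3 then gives $O(\log n/\log\log n+m)$ time.

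### 4.2. Two States

Write $T_{jk}$ for the transition scores. We may assume that $T_{00}+T_{11}\ge T_{01}+T_{10}$ at every step, by exchanging the state names at odd positions if necessary. The difference $u=F_i(1)-F_i(0)$ is then a walk between barriers (cf. [14]):

$$u\mapsto\operatorname{clamp}\bigl(u+s(o_i)+T_{11}-T_{00};\ \ T_{01}-T_{00},\ T_{11}-T_{10}\bigr), \tag{3}$$

where clamp is projection onto the indicated interval.

In a commensurable model these are monotone maps of a finite chain. They generate an aperiodic monoid, so Fact 3 gives $O(\log\log n+m)$ time. The same holds for a symmetric model of rank 1 with any $J>0$. There the scores generate a cyclic group $\Gamma$, and $u$ stays in the finite set $[-J,J]\cap(\{0,\pm J\}+\Gamma)$.

In general, we must keep long integers sorted while many of them are shifted at once. We use the following lemma, whose proof adapts the iterated approximation of Frank and Tardos [15].

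**Lemma 5.** *Fix $k$, and let $\gamma\in\mathbb Z^k$ and an integer $\rho\ge2$ be given. After precomputation, $O(1)$ arithmetic operations assign to any integer $v$ a list of $O(1)$ integer keys and a tag of $O(\log\rho)$ bits, with the following property. For $z\in\mathbb Z^k$ with $\|z\|_1\le\rho$, the sign of $v-v'+z\cdot\gamma$ is determined by $z$, the two tags, and the comparisons among the keys. All numbers used exceed the inputs in length by only $O(\log\rho)$ bits.*

*Proof.* Use induction on the number of nonzero entries of $\gamma$. If there are none, take $v$ as the key. Otherwise let $u=\|\gamma\|_\infty$. Dirichlet's theorem gives $1\le q\le\rho^k$ and integer vectors $p,\gamma'$ with

$$q\gamma=up+\gamma',\qquad \|p\|_\infty\le q,\qquad\|\gamma'\|_\infty\le u/\rho .$$

Here $\gamma'_i=0$ whenever $\gamma_i\in\{0,\pm u\}$, so $\gamma'$ has fewer nonzero entries. Write $qv=ua+r$ and $qv'=ua'+r'$ with $0\le r,r'<u$, and put $e=a-a'+z\cdot p$. Then

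$$q(v-v'+z\cdot\gamma)=ue+(r-r'+z\cdot\gamma'),$$

and the last parenthesis has absolute value below $2u$. If $|e|\ge2$, the required sign is that of $e$. Otherwise it is the sign of $(r+eu)-r'+z\cdot\gamma'$. To cover this case, we give $v$ the keys and tags of $r-u$, $r$ and $r+u$ with respect to $\gamma'$.

Finally, let $H=\rho q+2$, and add the keys $a$ and $a+H$ and the tag $a\bmod 2H$. The keys reveal whether $|a-a'|\ge H$. If so, then $|e|\ge2$ and $e$ has the sign of $a-a'$. If not, the tags determine $a-a'$, and hence $e$. □

Every composition of maps (3) has the form $u\mapsto\operatorname{clamp}(u;\alpha,\beta)+\sigma$. Consider consecutive maps $(\alpha_j,\beta_j,\sigma_j)$, and let $S_j=\sigma_1+\dots+\sigma_j$. The composition of the first $j$ maps clamps successively to the intervals $[\alpha_i-S_{i-1},\ \beta_i-S_{i-1}]$ for $i\le j$, and then adds $S_j$. The successive clamps form a single clamp. Its endpoints are among these $2j$ numbers, and their relative order determines which.

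Build a tree of degree $B=\lfloor\sqrt{\log n}\rfloor$ on the positions. For each child $j$, a node stores $\alpha_j-S_{j-1}$, $\beta_j-S_{j-1}$ and $S_j$. A mutation below child $j$ replaces the first two numbers. It also shifts $S_j$ and the numbers of all later children by $\pm\gamma_i$, where $\gamma$ lists the constantly many differences between letter scores.

As in partial-sums structures [16], we store each number as $v+z\cdot\gamma$, with a small counter vector $z$. A mutation changes the shifted counters by a unit vector. It also rewrites, with zero counters, the numbers of child $j$ and of one further child chosen in round-robin order. Thus $\|z\|_1\le B$ always holds.

Apply Lemma 5 with $\rho=2B$ to the base values $v$, and keep their distinct keys in a dynamic fusion node. The counters, tags and key ranks occupy $O(B\log B)=o(\log n)$ bits, and together they determine the order of all stored numbers. Tables of size $n^{o(1)}$ can therefore update this packed description, detect unused keys, and select the endpoints for any prefix of children.

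A mutation changes $O(1)$ keys per node on its path to the root. Hence both mutations and message queries take constant time per level. With Lemma 4, the update time is $O(\log n/\log\log n+m)$.

### 4.3. Three Commensurable States

Here we use the MAP configuration that we already hold. We show that, relative to it, the recursion is aperiodic.

Call a permutation $\tau$ of the three states *stable* if

$$T_{j,\tau j}+T_{k,\tau k}>T_{j,\tau k}+T_{k,\tau j}\quad\text{for all } j\ne k .$$

Two stable permutations cannot differ by a transposition. On three points, any two permutations of opposite sign do differ by a transposition. So all stable permutations have one sign $\epsilon$; if there are none, put $\epsilon=1$.

At position $i$, list the states as $(x,y,z)$, where $x$ is the current MAP state and the arrangement has sign $\epsilon^i$. Let $(x',y',z')$ be the list at $i+1$. Let $E_{jk}$ be $T_{jk}$ plus the emission score of state $j$ at $i$. Define $\phi_i:\mathbb Z^2\to\mathbb Z^2$, from coordinates $(y,z)$ to coordinates $(y',z')$, by

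$$\bar u_j=\min(u_j,\ E_{xx'}-E_{jx'}),\qquad \phi_i(u)_k=\max\bigl(E_{xk},\ \bar u_y+E_{yk},\ \bar u_z+E_{zk}\bigr)-E_{xx'} .$$

Since the current configuration is optimal, $F_{i+1}(x')=F_i(x)+E_{xx'}\ge F_i(j)+E_{jx'}$. The minimum therefore leaves the true normalized message $F_i-F_i(x)$ unchanged, and $\phi_i$ maps it to the next one. There are finitely many possible maps $\phi_i$, each with bounded image. They thus generate a fixed finite monoid of maps on a finite subset of $\mathbb Z^2$.

**Lemma 6.** *This monoid is aperiodic.*

*Proof.* Write $u\prec v$ if $u$ has a strictly smaller first coordinate and a strictly larger second coordinate than $v$. Each $\phi_i$ is monotone in the coordinatewise order. We claim that $\phi_i(u)\prec\phi_i(v)$ implies $u\prec v$.

By monotonicity, $\bar u$ and $\bar v$ are incomparable. If $\bar u\prec\bar v$, then $u\prec v$ and we are done. Otherwise $\bar v_y<\bar u_y$ and $\bar v_z>\bar u_z$. Only the $z$ term can then make $\phi_i(v)_{y'}$ exceed $\phi_i(u)_{y'}$, and only the $y$ term can make $\phi_i(u)_{z'}$ exceed $\phi_i(v)_{z'}$. Hence

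$$\bar v_z+E_{zy'}>\max(E_{xy'},\ \bar u_y+E_{yy'}),\qquad \bar u_y+E_{yz'}>\max(E_{xz'},\ \bar v_z+E_{zz'}).$$

Combining these with each other, and with the caps on $\bar v_z$ and $\bar u_y$, gives

$$E_{zy'}+E_{yz'}>E_{yy'}+E_{zz'},\qquad E_{xx'}+E_{zy'}>E_{xy'}+E_{zx'},\qquad E_{xx'}+E_{yz'}>E_{xz'}+E_{yx'} .$$

The emission scores cancel, so $(x,y,z)\mapsto(x',z',y')$ is stable. But its sign is $-\epsilon$. This contradiction proves the claim.

Monotonicity and the claim both pass to any composition $\phi$. By monotonicity, distinct points on a cycle of $\phi$ are incomparable, so $\prec$ orders the cycle totally. By the claim, $\phi$ preserves this order on the cycle, and so fixes each of its points. All cycles therefore have length one. □

Group the maps into blocks of $\lceil\log\log n\rceil$, and store the block products using Fact 3. On a mutation, query the messages while the old configuration is still optimal, and then apply Lemma 4. Only $O(m+1)$ consecutive maps change, and they lie in $O(1+m/\log\log n)$ blocks. The total time is $O(\log\log n+m)$, which completes the proof of Theorem 1(a).

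## 5. APPLICATIONS TO SEQUENCE ANALYSIS

We now give explicit models and finish the proof of Theorem 1(b). All models are symmetric with a sufficiently large integer $J$. Emission probabilities are listed in the order A, C, G, T.

### 5.1. Segmentation into Islands and Background

Theorem 3 and Sec. 4.2 classify all symmetric two-state models with distinct emission rows and sufficiently rare state changes. The optimal deterministic overhead $t(n)$ is $\Theta(\log\log n)$ if the likelihood ratios of the letters are powers of one number. Otherwise it is $\Theta(\log n/\log\log n)$.

For example, let a CG-rich island emit $(1,2,2,1)/6$. Against the background $(2,1,1,2)/6$, the scores are $\pm1$, the model is commensurable, and the first case applies. Against a uniform background, the scores are $\log\frac23$ and $\log\frac43$, and the second case applies.

### 5.2. Models with More States

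Let three states emit $(2,1,1,1)/5$, $(1,2,1,1)/5$ and $(1,1,2,1)/5$. This model is commensurable, so updates take $O(\log\log n+m)$ time. Now replace the last row by $(1,1,3,1)/6$. The score vectors become

$$(-1,\log\tfrac5{12}),\qquad(1,\log\tfrac56),\qquad(0,\log\tfrac52),\qquad(0,\log\tfrac56).$$

The last two point in opposite directions along the second axis, and the first two have opposite first coordinates, so the table is balanced. The last three are independent over $\mathbb Q$. By Theorem 2, silent mutations now cost $\Omega(\log n)$.

These examples and Theorem 4 give the four distinct lower bounds in the table. To extend them to more states, add a state with the emissions and outgoing transitions of state 0. Give it half the smallest initial probability, let every state enter it with half the smallest transition probability, and renormalize. Replacing the new state by state 0 strictly improves any configuration that uses it, so the MAP configurations are unchanged. Our commensurable examples still have ratios that are powers of 2. This proves Theorem 1(b).

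The extra cost of incommensurable models comes from exactly resolving score differences of size $n^{-\Theta(1)}$. Rounding the local scores to a fixed grid gives the faster row of the table, but it can change the MAP configuration, and the hidden constants depend on the grid. Our bounds concern worst-case inputs, and we make no claim about typical genomic data.

## 6. REFERENCES

[1] U. A. Acar, A. T. Ihler, R. R. Mettu, and Ö. Sümer, "Adaptive updates for MAP configurations with applications to bioinformatics," in *IEEE Workshop on Statistical Signal Processing*, 2009.

[2] A. L. Delcher, A. J. Grove, S. Kasif, and J. Pearl, "Logarithmic-time updates and queries in probabilistic networks," *J. AI Res.*, vol. 4, pp. 37–59, 1996.

[3] Ö. Sümer, U. A. Acar, A. T. Ihler, and R. R. Mettu, "Adaptive exact inference in graphical models," *J. Mach. Learn. Res.*, vol. 12, 2011.

[4] K. Asai, "From derivatives to exact sequence substitution effects in dynamic programming for biological sequence analysis," arXiv:2607.09872, 2026.

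[5] G. S. Frandsen, P. B. Miltersen, and S. Skyum, "Dynamic word problems," *J. ACM*, vol. 44, no. 2, 1997.

[6] A. Amarilli, L. Jachiet, and C. Paperman, "Dynamic membership for regular languages," in *ICALP*, 2021; arXiv:2102.07728.

[7] M. Pătraşcu and E. D. Demaine, "Logarithmic lower bounds in the cell-probe model," *SIAM J. Comput.*, vol. 35, no. 4, 2006.

[8] B. A. Berendsohn and M. Sokołowski, "Fast decremental tree sums in forests," arXiv:2605.06555, 2026.

[9] A. Baker, *Transcendental Number Theory*, Cambridge University Press, 1975.

[10] M. Pătraşcu and M. Thorup, "Time-space trade-offs for predecessor search," in *STOC*, 2006.

[11] S. Alstrup, T. Husfeldt, and T. Rauhe, "Marked ancestor problems," in *FOCS*, 1998.

[12] M. L. Fredman and M. E. Saks, "The cell probe complexity of dynamic data structures," in *STOC*, 1989.

[13] M. Pătraşcu and M. Thorup, "Dynamic integer sets with optimal rank, select, and predecessor search," in *FOCS*, 2014.

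[14] R. Šrámek, B. Brejová, and T. Vinař, "On-line Viterbi algorithm and its relationship to random walks," arXiv:0704.0062, 2007.

[15] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[16] R. Raman, V. Raman, and S. S. Rao, "Succinct dynamic data structures," in *WADS*, 2001.
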